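# The Dimension of State Space Collapse in Demand Dispatch with Power Limits and Thermal Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

In *demand dispatch*, a population of flexible loads is operated as a virtual battery. For first-order loads without power limits, the cost-to-go is known to depend on the states of charge only through their sum.

This paper asks how much of this *state space collapse* remains under hard comfort limits, hard power ratings and thermal mass. The loads form a linear, reciprocal thermal network of any size, with one actuator for each comfort zone and symmetric limits. A continuous statistic is called sufficient if states that share its value can reproduce each other's aggregate power, once comfort bands are widened by a factor $1+\varepsilon$ and ratings by a factor $K$. Let $\kappa$ denote the spread of time scales.

It is found that collapse has a *threshold* in $K$ when passive heat flows are small relative to the ratings. For $K>3$, dimension $O(\log^3(\kappa/\varepsilon))$ suffices. For $K<2$, there are populations with $\kappa=1/\varepsilon$ that require a power of $1/\varepsilon$. For pre-charged initial states the threshold is exactly $2$. With unlimited ratings and fixed $\kappa\ge2$, the worst-case dimension is asymptotic to $\frac{2}{\pi^2}\log\frac1\varepsilon\log\frac\kappa\varepsilon$ as $\varepsilon\to0$, and about as many price indices suffice for a nearly optimal response to prices.

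## 1 Introduction

Two questions are addressed here: 1) how many numbers are needed to describe the state of a large population of thermal loads, and 2) how many prices those loads need to see.

### 1.1 Aggregate models for demand dispatch

Mathias, Moye, Meyn and Warrington [1] study the allocation of grid services among $M$ classes of leaky batteries. They show that the cost-to-go is a function of total stored energy and total power, whatever the value of $M$.

Two features of their model are responsible. The hard constraints of the earlier formulation [2] are removed, so energy can be moved between classes instantly. Also, each class has one state, so all stored energy can be moved. Real equipment has a rating, and a building stores heat in walls that no actuator reaches directly.

Much of the related literature concerns the set of feasible power trajectories from a given state. Battery and polytope approximations appear in [3, 4], polymatroid approximations in [5], and models of multi-zone buildings in [6, 7]. For lossless devices that only discharge, the capability of a fleet is described exactly by a curve [8]. The recent predictive controller [9] includes the hard constraints and keeps one state per class. To our knowledge, the least dimension of a sufficient statistic has not been determined for these models.

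The table lists the worst-case dimensions obtained here. No upper bound depends on the number of loads or the order of their models. The precise assumptions are in Section 3.

| Loads | Ratings | Dimension |
|---|---|---|
| Leaky batteries [1] | unlimited | $1$ |
| Leaky batteries | margin $K\ge14$ | $\Theta(1+\log(\kappa/\varepsilon)/\log K)$ |
| Leaky batteries | margin $K=1+\varepsilon$ | $\Omega(\varepsilon^{-1/2})$ |
| Thermal networks | unlimited | $\sim\frac2{\pi^2}\log\frac1\varepsilon\log\frac\kappa\varepsilon$ |
| Thermal networks, small passive flows | $K>3$, or $K>2$ if pre-charged | $O(\log^3(\kappa/\varepsilon))$ |
| Thermal networks, small passive flows | $K<2$ | at least $\varepsilon^{-\gamma}$, with $\kappa=1/\varepsilon$ |

Several tools are borrowed. Low-rank approximation by rational functions goes back to Zolotarev; see [10], and [11] for the identity (9) used below. Tapered clustering of poles is discussed in [12]. Lemma 7.2 is a case of the Hankel bound in [13]. The use of the Borsuk–Ulam theorem against continuous encoders follows [14].

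The main additions are an estimate that is uniform in the number of actuators (Lemma 7.3), the clipped statistics of Section 3.2, and the population that locates the threshold.

### 1.2 Consequences for prices

In [1], the marginal costs of all loads are linear combinations of the price and its derivative. With thermal mass, marginal costs depend on the entire future of the price. It is shown that, for unlimited ratings, a short list of discounted forward prices captures this dependence to relative accuracy $\varepsilon$. The same list serves every building.

Section 2 sets out the model, and Section 3 states the main results. Prices are treated in Section 4, and the extremal populations are described in Section 5. Open problems are collected in Section 6. Proofs are in the appendix.

## 2 Preliminaries

### Notation

- $M$: number of zones, indexed by $i$.
- $x_i(t)$: state of charge (SoC) of zone $i$, scaled so that its comfort band is $[-1,1]$.
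- $\theta(t)$: state of the thermal mass, of any finite dimension.
- $q_i(t)$: power deviation of zone $i$ (this is $-z_i$ in [1]), with rating $P_i$.
- Subscript $\sigma$: sum of all entries of a vector or matrix.
- $\hat f$: Laplace transform. $\|\cdot\|$: Euclidean or operator norm.

Throughout, $\kappa\ge2$, $0<\varepsilon\le\frac12$, and $\Lambda=\log(\kappa/\varepsilon)$.

### 2.1 Load model

Deviations from the baseline evolve according to
$$
C\dot x=-Gx+B^T\theta+q,\qquad \dot\theta=Bx-A\theta .\tag{1}
$$

**(A1)** $C=\operatorname{diag}(C_i)$ with $C_i>0$. The matrix $\begin{bmatrix}G&-B^T\\-B&A\end{bmatrix}$ is symmetric and positive definite. The entries of $B$ are non-negative, and the off-diagonal entries of $A$ are non-positive.

This covers any collection of resistor–capacitor building models that lose heat to the ambient, provided each building has a single comfort half-width and a constant efficiency. To obtain (1), scale each unactuated temperature by the square root of its heat capacity.

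Put $b=B\mathbf 1$ and $a=G\mathbf 1-B^TA^{-1}b$. The aggregate power is given by
$$
\begin{aligned}
\hat q_\sigma&=H(s)^T\hat x-\mathbf 1^TCx(0)-b^T(s+A)^{-1}\theta(0),\\
H(s)&=sC\mathbf 1+a+sB^TA^{-1}(s+A)^{-1}b .
\end{aligned}\tag{2}
$$
The aggregate admittance is
$$
Y(s)=\mathbf 1^TH(s)=C_\sigma s+G_\sigma-b^T(s+A)^{-1}b ,
$$
and (A1) gives $Y(0)>0$. It determines a fast and a slow time constant,
$$
\tau_f=C_\sigma/G_\sigma,\qquad \tau_s=Y'(0)/Y(0)\ge\tau_f .
$$

Let $\Theta$ be the set of mass states $\int_0^\infty e^{-At}Bx(-t)\,dt$ produced by measurable histories with $\|x\|_\infty\le1$. The state space and its *pre-charged* part are
$$
\mathsf X=[-1,1]^M\times\Theta,\qquad \mathsf X_+=[0,1]^M\times\Theta .
$$

Define $\bar q_i=\sum_j|G_{ij}|+(B^TA^{-1}b)_i$. The matrix $e^{-At}$ has non-negative entries. Hence any trajectory with $\theta(0)\in\Theta$ and $\|x(t)\|_\infty\le1+\varepsilon$ satisfies
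$$
|q_i-C_i\dot x_i|\le(1+\varepsilon)\bar q_i ,\tag{3}
$$
and this holds also with $\varepsilon=0$. Thus $\bar q_i$ bounds the passive heat flow at zone $i$.

Two further assumptions are used when ratings are finite.

**(A2)** $\bar q_i\le\eta P_i$ for each $i$.

**(A3)** The rates $1/\tau_s$, $1/\tau_f$, $\|A\|$ and $\{P_i/C_i\}$ are within a factor $\kappa$ of one another.

### 2.2 Value functions and sufficient statistics

For $\xi\in\mathsf X$, let $\mathcal F_{\varepsilon,K}(\xi)$ be the set of signals $q_\sigma$ on $[0,\infty)$ generated from $\xi$ by locally Lipschitz trajectories with
$$
|x_i(t)|\le1+\varepsilon,\qquad |q_i(t)|\le KP_i .
$$
When ratings are unlimited, we follow [1] and allow $x$ to jump at time zero, provided $\mathbf 1^TCx$ is preserved.

A continuous map $S:\mathsf X\to\mathbb R^D$ is *$(\varepsilon,K)$-sufficient* if
$$
S(\xi)=S(\xi')\ \Longrightarrow\ \mathcal F_{0,1}(\xi)\subset\mathcal F_{\varepsilon,K}(\xi').
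$$
The least such $D$ is the *collapse dimension* $D(\varepsilon,K)$. We write $D_+(\varepsilon,K)$ when $\mathsf X$ is replaced by $\mathsf X_+$, and $D(\varepsilon)$ when ratings are unlimited. In $D_+$, only the initial state is restricted.

Let $\Psi$ be any cost functional of $q_\sigma$. The main example is the cost of generating and ramping $\ell+q_\sigma$, for a net load $\ell$. Put
$$
J_{\varepsilon,K}(\xi)=\inf_{q_\sigma\in\mathcal F_{\varepsilon,K}(\xi)}\Psi(q_\sigma),\qquad
J^S(y)=\inf_{S(\xi)=y}J_{0,1}(\xi).
$$

**Proposition 2.1.** *A continuous $S$ is $(\varepsilon,K)$-sufficient if and only if, for every $\Psi$ and $\xi$,*
$$
J_{\varepsilon,K}(\xi)\le J^S(S(\xi))\le J_{0,1}(\xi).\tag{4}
$$

This is the approximate form of the value function identity in [1]. The second coordinate there fixes the initial generation level. Here that level is treated as part of $\Psi$ and is not counted.

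## 3 State space collapse

The first theorem identifies the threshold in the power margin.

**Theorem 3.1.**

*(i) Under (A1)–(A3), if $K>3+5\eta$ then $D(\varepsilon,K)=O(\Lambda^3)$.*

*(ii) Under (A1)–(A3), if $K>2+4\eta$ then $D_+(\varepsilon,K)=O(\Lambda^3)$. In (i) and (ii) the constant depends only on $K$ and $\eta$.*

*(iii) Let $1\le K<2$ and $\eta>0$. There is $\gamma>0$ such that, for all sufficiently small $\varepsilon$, some population of $M\ge\varepsilon^{-\gamma}$ uncoupled single-zone buildings satisfies (A1)–(A3) with $\kappa=1/\varepsilon$, and has*
$$
D(\varepsilon,K)\ge D_+(\varepsilon,K)\ge M-1 .
$$

In the limit $\eta\to0$, the critical margin is therefore exactly $2$ on $\mathsf X_+$. On $\mathsf X$ it lies in $[2,3]$.

With unlimited ratings, the leading term can be found exactly. Only the two aggregate time constants are constrained, and the spectrum of $A$ is arbitrary.

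**Theorem 3.2.** *Suppose ratings are unlimited. The supremum of $D(\varepsilon)$ over all networks satisfying (A1) and $\tau_s/\tau_f\le\kappa$ equals*
$$
\frac2{\pi^2}\,\log\frac1\varepsilon\,\log\frac\kappa\varepsilon+O(\Lambda\log\Lambda),\tag{5}
$$
*with an absolute constant in the error term.*

The third theorem concerns the model of [1] with hard limits restored. There is no thermal mass, and $\dot x_i=-\alpha_ix_i+q_i/C_i$.

**Theorem 3.3.** *Let $\varepsilon\le\frac18$. Let $D^b(\varepsilon,K)$ be the supremum of $D(\varepsilon,K)$ over battery fleets with $0\le\alpha_i\le P_i/C_i$, and with the rates $P_i/C_i$ within a factor $\kappa$ of one another. For $K\ge14$,*
$$
\frac{\log(\kappa/(8\varepsilon))}{2\log(4K)}\le D^b(\varepsilon,K)\le2+\frac{8\log(2\kappa/\varepsilon)}{\log K}.
$$
*On the other hand, $D^b(\varepsilon,1+\varepsilon)\ge\frac1{2\sqrt\varepsilon}-1$.*

Each upper bound is proved by adding to the SoC trajectory a correction that depends only on the two initial states. For these statistics, (4) therefore also holds for expected costs with a random net load and adapted policies. The statistics are sums of contributions from the separate buildings. The lower bounds apply to every continuous statistic.

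The rest of this section describes the statistics.

### 3.1 Statistics for the thermal mass

Given rates $p_1,\dots,p_d>0$, define linear maps
$$
Z\theta=\big(b^T(p_k+A)^{-1}\theta\big)_{k\le d},\qquad
Wx=\big(\mathbf 1^TCx,\ a^Tx,\ ZA^{-1}Bx\big)\in\mathbb R^{d+2}.
$$
The $k$th entry of $Z\theta$ is the heat that the mass would return to zones held at baseline, discounted at rate $p_k$.

**Proposition 3.4.** *Assume (A1) and $\tau_s/\tau_f\le\kappa$. There are rates $p_1,\dots,p_d$, depending only on $(\tau_f,\kappa,\varepsilon)$ and with $d$ bounded by (5), such that the following hold.*

*(i) $H(s)=W^Th(s)+Y(s)\hat e(s)$, where $\int_0^\infty\|e(t)\|_1dt\le\varepsilon$. The entries of $h(s)$ are $s$, $1$, and $d$ linear combinations of the functions $s/(s+p_k)$.*

*(ii) Let $\theta,\theta'\in\Theta$ satisfy $Z\theta=Z\theta'$. Let $\Delta$ be a Lipschitz path with $\|\Delta(t)\|_\infty\le2$ and $W\Delta(t)=0$ for all $t$. Then there is a scalar function $\omega$ with*
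$$
\omega(0)=0,\qquad|\omega|\le\varepsilon,\qquad|\dot\omega|\le\varepsilon(\|A\|+3/\tau_f),
$$
*such that any trajectory $x$ with initial mass state $\theta$ has the same aggregate power as $x+\Delta+\omega\mathbf 1$ with initial mass state $\theta'$.*

### 3.2 Statistics for the zones

With finite ratings, it matters how soon each zone can reach a comfort limit. This is recorded by clipping the SoC at a sequence of levels.

Let $r_i=(1+\eta)P_i/C_i$. By (3), this bounds $|\dot x_i|$ under the nominal limits. For $\delta>0$, put
$$
t_0=0,\qquad t_j=\frac{\varepsilon(1+\delta)^{j-1}}{2\max_ir_i}\quad(j\ge1),\qquad
n=\Big\lceil\frac{\log(2\kappa/\varepsilon)}{\log(1+\delta)}\Big\rceil .
$$
Set $x^{(0)}=x$. For $j\ge1$, let $x_i^{(j)}$ be the projection of $x_i$ onto the interval with endpoints $\pm(1-r_it_{j+1})_+$. Then $x^{(n)}=0$. The statistic used for the upper bounds in Theorems 3.1 and 3.3 is
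$$
S(x,\theta)=\big(Z\theta,\ Wx^{(0)},\dots,Wx^{(n-1)}\big).\tag{6}
$$
For batteries it consists of the stored energy and the total leakage of each clipped state.

## 4 Real time prices

Suppose ratings are unlimited. Let $\varrho$ be a Lipschitz price on $[0,\mathcal T]$ with $\varrho(\mathcal T)=0$, extended by zero. Up to a term fixed by the initial state, the payment $\int\varrho\,q_\sigma\,dt$ equals $\int\varpi^Tx\,dt$, where
$$
\varpi(t)=H\big(-\tfrac d{dt}\big)\varrho(t)
=-C\mathbf 1\dot\varrho(t)+G\mathbf 1\varrho(t)-\int_0^\infty B^Te^{-Au}b\,\varrho(t+u)\,du .
$$
An aggregator with comfort costs $c_i$ therefore minimizes
$$
\int_0^{\mathcal T}\sum_i\big[c_i(x_i(t))+\varpi_i(t)x_i(t)\big]\,dt .\tag{7}
$$
Inside the comfort band, the optimal marginal cost is $-\varpi_i(t)$. For batteries this equals $C_i(\dot\varrho-\alpha_i\varrho)$, which gives the two-dimensional subspace of [1].

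**Proposition 4.1.** *In the setting of Proposition 3.4 there is a process $\tilde\varpi(t)$ in the range of $W^T$, depending linearly on the $d+2$ numbers*
$$
\varrho(t),\qquad\dot\varrho(t),\qquad\int_0^\infty e^{-p_ku}\varrho(t+u)\,du\quad(k\le d),
$$
*such that $\int\|\varpi-\tilde\varpi\|_1dt\le\varepsilon\int\|\varpi\|_1dt$. Pointwise minimization over the comfort band, with $\tilde\varpi$ in place of $\varpi$, raises (7) by at most $2\varepsilon\int\|\varpi\|_1dt$.*

The quantity $\int\|\varpi\|_1dt$ is the largest arbitrage revenue available to a population starting at baseline. The loss is at most a fraction $2\varepsilon$ of it.

## 5 Extremal populations

The lower bounds with thermal mass use uncoupled houses of the form
$$
C_i\dot x_i=q_i-U_ix_i-\sum_l\mu_{il}(x_i-\vartheta_{il}),\qquad
\dot\vartheta_{il}=\beta_{il}(x_i-\vartheta_{il}),\tag{8}
$$
with positive coefficients. Setting $\theta_{il}=\sqrt{\mu_{il}/\beta_{il}}\,\vartheta_{il}$ gives (1) and (A1). The admittance and passive flow bound of house $i$ are
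$$
Y_i(s)=C_is+U_i+\sum_l\frac{\mu_{il}s}{s+\beta_{il}},\qquad \bar q_i=U_i+2\sum_l\mu_{il}.
$$

For Theorem 3.2, each house has one wall, and the wall rates are placed by the same rule as the $p_k$.

For Theorem 3.1(iii), the houses are nearly identical. Their small differences are arranged so that the aggregate power can single out any one house while all others are full. Suppose that house moves from about $0$ to $-1$ at unit speed. Its counterpart in the other state may start at $1$, and must then move at nearly twice that speed.

## 6 Conclusions

State space collapse survives thermal mass, with a dimension that is polylogarithmic in the accuracy and independent of the size of the network. It survives power limits at a similar cost if there is enough margin. Below a margin of two it can fail almost completely.

Three questions are left open. The critical margin on the full state space is located only within $[2,3]$. For first-order batteries, we do not know whether every fixed $K>1$ gives polylogarithmic dimension. Finally, (6) summarizes the cost-to-go, but it is not shown to obey closed dynamics when ratings are finite.

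## 7 Appendix

**Proof of Proposition 2.1.** The right inequality in (4) always holds. Sufficiency gives $J_{\varepsilon,K}(\xi)\le J_{0,1}(\xi')$ whenever $S(\xi')=S(\xi)$, which is the left inequality. For the converse, let $\Psi$ vanish at one given signal and equal $1$ elsewhere. ∎

Four lemmas precede the remaining proofs. Write $m(\beta)=\min\{1,\,1/\beta,\,\kappa\beta\}$.

**Lemma 7.1.** *Let $L>0$ and $d=\lfloor\frac2{\pi^2}L(L+\log\kappa)\rfloor$. There are distinct $p_1,\dots,p_d>0$ with the following property. Put $R(s)=\prod_k\frac{s-p_k}{s+p_k}$, and let $R_k$ be this product without its $k$th factor. Then for all $\beta>0$ and $k\le d$,*
$$
|R(\beta)|\le e^3(1+L)^2\min\{1,\,e^{-L}/m(\beta)\},\qquad m(p_k)|R_k(p_k)|\ge e^{-L-1}.
$$

*Proof.* The function $T(u)=(L+\log m(e^u))_+$ is $1$-Lipschitz and has integral $L(L+\log\kappa)$. Put $N(u)=\frac2{\pi^2}\int_{-\infty}^uT$. Let $N^{-1}$ be its inverse on the support of $T$, and set $p_k=\exp N^{-1}(k)$.

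Let $g(v)=\log\coth(|v|/2)=2\sum_{j\text{ odd}}e^{-j|v|}/j$. Termwise integration gives $\int g=\pi^2/2$ and $\int|v|g=4\sum_{j\text{ odd}}j^{-3}<\pi^2/2$.

Fix $u$, and put $f(y)=g(u-N^{-1}(y))$ on $[0,N(\infty)]$. Then
$$
-\log|R(e^u)|=\sum_{k=1}^df(k),\qquad
\Big|\int f-T(u)\Big|=\Big|\frac2{\pi^2}(g*T)(u)-T(u)\Big|\le1 .
$$
The function $f$ increases up to $y_0=N(u)$ and decreases afterwards. Rounding $y$ to an integer in the direction of $y_0$ shows that
$$
\sum_kf(k)\ge\int_{|y-y_0|\ge1}f(y)\,dy .
$$
Now $N$ is $(L/2)$-Lipschitz and $g(v)\le\log(1+2/|v|)$, so $f(y)\le\log(1+L/|y-y_0|)$. The integral of $f$ over $|y-y_0|<1$ is therefore at most $2+2\log(1+L)$. This proves the first bound.

If $u=\log p_k$ then $y_0=k$. Monotonicity gives $\sum_{j\ne k}f(j)\le\int f\le T(u)+1$, which is the second bound. ∎

**Lemma 7.2.** *A product $R$ of $d$ factors $(s-p_k)/(s+p_k)$ is the transform of a measure of total variation at most $2d+1$.*

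*Proof.* Write $R=1+\hat f$. The double transform of $f(t+t')$ is $(R(s)-R(s'))/(s'-s)$. By telescoping, it equals
$$
-\sum_k\Big[\frac{\sqrt{2p_k}}{s+p_k}\prod_{j<k}\frac{s-p_j}{s+p_j}\Big]
\Big[\frac{\sqrt{2p_k}}{s'+p_k}\prod_{j>k}\frac{s'-p_j}{s'+p_j}\Big].
$$
By Plancherel's theorem, each bracket is the transform of a function of unit $L^2$ norm. Setting $t=t'$ and applying Cauchy–Schwarz gives $\int|f(2t)|dt\le d$. ∎

Let $E_r$ be the spectral projection of $A$ onto $[r,2r)$, and put $\nu(r)=r\|(r+A)^{-1}b\|^2$.

**Lemma 7.3.** *If $\|x\|_\infty\le1$ and $\theta\in\Theta$, then*
$$
\|E_rBx\|\le3\sqrt{r\nu(r)},\qquad
\max\{\|E_rA^{-1}Bx\|,\|E_r\theta\|\}\le3\sqrt{\nu(r)/r}.
$$
*Moreover, $\nu(r)/Y(r)\le\min\{1,\,1/(r\tau_f),\,r\tau_s\}$.*

*Proof.* Both $B$ and $(r+A)^{-1}$ have non-negative entries. Hence $y=(r+A)^{-1}Bx$ satisfies $|y|\le(r+A)^{-1}b$ entrywise, and $\|y\|^2\le\nu(r)/r$. The first bound follows from $E_rBx=(r+A)E_ry$. The second follows from $\|A^{-1}E_r\|\le1/r$ and $\|e^{-At}E_r\|\le e^{-rt}$.

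Let $\mu(d\beta)$ be $1/\beta$ times the spectral measure of $A$ at the vector $b$. Then
$$
Y(r)=C_\sigma r+Y(0)+\int\frac r{r+\beta}\,d\mu,\qquad \nu(r)=\int\frac{r\beta}{(r+\beta)^2}\,d\mu .
$$
Also $\int d\mu\le G_\sigma$ and $\int\beta^{-1}d\mu\le Y'(0)$. So $\nu(r)\le\min\{Y(r),G_\sigma,rY'(0)\}$, while $Y(r)\ge\max\{C_\sigma r,Y(0)\}$. ∎

**Lemma 7.4.** *The impulse response of $1/Y$ takes values in $[0,1/C_\sigma]$. Let $\varphi_\beta$ have transform $1/[(s+\beta)Y(s)]$. Then $\varphi_\beta(0)=0$, and*
$$
\sup_{\beta\in[r,2r)}|\varphi_\beta(t)|\le\frac2{Y(r)},\qquad
\int_0^\infty\sup_{\beta\in[r,2r)}|\dot\varphi_\beta(t)|\,dt\le\frac8{Y(r)} .
$$

*Proof.* We have $\operatorname{Im}Y>0$ on the upper half plane, $Y'>0$ at real points other than poles, and $Y>0$ on $[0,\infty)$. The zeros of $Y$ are thus simple and negative, and
$$
\frac1{Y(s)}=\sum_j\frac{n_j}{s+\lambda_j},\qquad n_j,\lambda_j>0,\qquad\sum_jn_j=1/C_\sigma .
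$$
Each function $e^{-\lambda_jt}*e^{-\beta t}$ is unimodal, vanishes at $0$ and $\infty$, and is at most $2/(\lambda_j+\beta)$. Summing gives $|\varphi_\beta|\le2/Y(\beta)$ and $\int|\dot\varphi_r|\le4/Y(r)$.

For $\beta\in[r,2r)$, the resolvent identity gives $\dot\varphi_\beta=\dot\varphi_r-(\beta-r)e^{-\beta t}*\dot\varphi_r$. Hence $|\dot\varphi_\beta|\le|\dot\varphi_r|+re^{-rt}*|\dot\varphi_r|$, and the last bound follows. ∎

**Proof of Proposition 3.4.** Choose the unit of time so that $\tau_f=1$. Apply Lemma 7.1 with $L=\log(1/\varepsilon)+a_0\log\Lambda$, where $a_0$ is an absolute constant. Then $d$ is bounded by (5).

Below, $r$ ranges over the integer powers of $2$, and $\bar R_r=\sup_{[r,2r)}|R|$. Since $m(r)\le2m(\beta)$ on $[r,2r)$,
$$
\Sigma:=(2d+1)\sum_r\bar R_r\,m(r)\le2e^3(2d+1)(1+L)^2\sum_r\min\{m(r),e^{-L}\}.
$$
There are $O(1+L+\log\kappa)$ terms with $m(r)\ge e^{-L}$, and the others form two geometric tails. So $\Sigma=O((1+L+\log\kappa)^5e^{-L})$. Because $\Lambda\ge\log4>1$, we can fix $a_0$ so that $180\,\Sigma\le\varepsilon$. Note that $\nu(r)/Y(r)\le m(r)$ by Lemma 7.3.

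Since $R(s)R(-s)=1$, the function $(1-R(s)R(\beta))/(s+\beta)$ has no pole at $s=-\beta$. It is strictly proper in each variable, with simple poles at the points $-p_k$. Thus there are constants $\Gamma_{kl}$ with
$$
(s+A)^{-1}=\sum_{k,l}\frac{\Gamma_{kl}}{s+p_l}(p_k+A)^{-1}+R(s)R(A)(s+A)^{-1}.\tag{9}
$$

*(i)* Substituting (9) in (2) gives the decomposition, with
$$
\hat e(s)=R(s)\,\frac{s\,B^TA^{-1}R(A)(s+A)^{-1}b}{Y(s)} .
$$
Thus $e$ is the filter $R$ applied to $B^TA^{-1}R(A)\dot\varphi_A(t)b$. For $\|x\|_\infty\le1$, split this into spectral bands and apply Lemma 7.3 to $A^{-1}Bx$ and to $b=B\mathbf 1$:
$$
|x^TB^TA^{-1}R(A)\dot\varphi_A(t)b|\le\sum_r9\nu(r)\bar R_r\sup_{\beta\in[r,2r)}|\dot\varphi_\beta(t)| .
$$
The supremum of the left side over $x$ is the $\ell^1$ norm. Lemmas 7.2 and 7.4 now give $\int\|e\|_1\le72\,\Sigma$.

*(ii)* We have $\mathbf 1^TC\Delta(0)=0$. By (2), the aggregate powers agree if $\omega(0)=0$ and
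$$
Y\hat\omega=\hat y:=b^T(s+A)^{-1}(\theta'-\theta)-H^T\hat\Delta .
$$
Define $\omega$ by this equation. By (9) and the hypotheses on $Z$ and $W$,
$$
\hat y=R(s)\,b^TR(A)(s+A)^{-1}\big[\theta'-\theta-sA^{-1}B\hat\Delta\big].\tag{10}
$$
So $\omega$ is the filter $R$ applied to $b^TR(A)\varphi_A(t)(\theta'-\theta)$, minus $e^T*\Delta$. Both terms vanish at $t=0$. The band estimate bounds the first by $36\,\Sigma$, and (i) bounds the second by $144\,\Sigma$. Hence $|\omega|\le\varepsilon$.

In (10), write $s(s+A)^{-1}A^{-1}=A^{-1}-(s+A)^{-1}$. Lemmas 7.2 and 7.3, applied to the three resulting terms, give
$$
|y|\le54(2d+1)\sum_{r\le\|A\|}\bar R_r\nu(r)\le54\,\Sigma\,Y(\|A\|)\le\varepsilon(C_\sigma\|A\|+G_\sigma).
$$
Finally, $C_\sigma\dot\omega=y-G_\sigma\omega+(b^Te^{-At}b)*\omega$. The last kernel is non-negative with integral at most $G_\sigma$. The bound on $\dot\omega$ follows. ∎

**Proof of Theorem 3.1(i) and (ii).** For (i), define $\delta>0$ by $K=3(1+\delta)(1+\eta)+2\eta$. Take $Z$ and $W$ from Proposition 3.4 with tolerance $\min\{\varepsilon/2,\delta/(4\kappa)\}$. Then $d=O(\Lambda^2)$ and $n=O(\Lambda)$, so (6) has dimension $O(\Lambda^3)$.

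Suppose that $S(x,\theta)=S(x',\theta')$, and let $x(t)$ be a trajectory from $(x,\theta)$ within the nominal limits. Put $\Delta(t_j)=x'^{(j)}-x^{(j)}$, interpolate linearly, and set $\Delta=0$ after $t_n$. Then $W\Delta\equiv0$ and $\|\Delta\|_\infty\le2$.

Proposition 3.4(ii) and (A3) give $\omega$ with $|\omega|\le\varepsilon/2$ and $|\dot\omega|\le\delta\min_ir_i$. The trajectory
$$
x'(t)=x(t)+\Delta(t)+\omega(t)\mathbf 1
$$
starts at $(x',\theta')$ and has the same aggregate power. It remains to check its limits.

*Comfort.* Let $j\ge1$, $t\le t_{j+1}$, and $c=(1-r_it_{j+1})_+$. We claim that
$$
|x_i(t)-x_i^{(j)}|\le1-c .
$$
This is clear if $c=0$. Otherwise $|x_i(t)-x_i|\le1-c$, which settles the case $|x_i|\le c$. If $x_i>c$, then $x_i(t)-c$ lies between $x_i(t)-x_i$ and $1-c$. The case $x_i<-c$ is symmetric.

Since $|x_i'^{(j)}|\le c$, the claim gives $|x_i(t)+\Delta_i(t_j)|\le1$. For $j=0$ and $t\le t_1$, the same quantity is at most $1+r_it_1\le1+\varepsilon/2$. On $[t_j,t_{j+1}]$, the vector $\Delta(t)$ is a convex combination of $\Delta(t_j)$ and $\Delta(t_{j+1})$. Hence $|x_i'(t)|\le1+\varepsilon$.

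*Power.* From index $j$ to $j+1$, the clipping level of zone $i$ falls by at most $(1+\delta)r_i(t_{j+1}-t_j)$. So $|\dot\Delta_i|\le2(1+\delta)r_i$ and $|\dot x_i'|\le3(1+\delta)r_i$. By (3) and (A2), $|q_i'|\le KP_i$.

For (ii), both $x_i^{(j)}$ and $x_i'^{(j)}$ are non-increasing in $j$. Therefore $|\dot\Delta_i|\le(1+\delta)r_i$, and the argument applies with $K=2(1+\delta)(1+\eta)+2\eta$. ∎

The lower bounds use the Borsuk–Ulam theorem in the following form.

**(BU)** *If $f:\partial[-1,1]^n\to\mathbb R^{n-1}$ is continuous, then $f(v)=f(-v)$ for some $v$.*

Such a $v$ has $|v_k|=1$ for some $k$. We may choose the sign of $v_k$ by exchanging $v$ and $-v$.

**Proof of Theorem 3.1(iii).**

*Step 1: the population.* Put $h=(2-K)/4$, and for a large integer $n$ let
$$
\Phi(t)=\big[4\cdot2^{-t/15}(1-2^{-t/15})\big]^n,\qquad t\ge0 .
$$
This function takes values in $[0,1]$ and peaks at $t=15$. There is $z\in(0,1)$, depending only on $h$, such that for large $n$,
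$$
\Phi(t)\le z^n\ \text{ if }|t-15|\ge h,\qquad \int_{15-h}^{15+h}\Phi\ge\frac1n .\tag{11}
$$
Also, $\Phi$ is a combination of exponentials with rates $\beta_l=(n+l)(\log2)/15$, $0\le l\le n$, and coefficients of modulus at most $8^n$.

Set
$$
M=\lfloor z^{-n/4}\rfloor,\qquad \mu=z^n,\qquad \zeta=\frac{\mu}{18\cdot8^n},\qquad y_i=1+\frac iM .
$$
Given small $\varepsilon$, take the largest $n$ with $\varepsilon\le\zeta z^n$. Then $M\ge\varepsilon^{-\gamma}$ for some $\gamma=\gamma(K)>0$. Define
$$
f_i(t)=-2y_i\Phi(t)+\Phi(t+5)+y_i^2\Phi(t+10)=\sum_lf_{il}e^{-\beta_lt}.
$$
We have $|f_i(t)|\le9$ and $|f_{il}|\le9\cdot8^n$.

Let house $i$ be given by (8) with
$$
C_i=1,\qquad U_i=\mu,\qquad \beta_{il}=\beta_l,\qquad \mu_{il}=\mu+\zeta f_{il}\in[\mu/2,3\mu/2].
$$
Its admittance is
$$
Y_i(s)=Y_0(s)+\zeta s\hat f_i(s),\qquad Y_0(s)=s+\mu+\mu\sum_l\frac s{s+\beta_l}.
$$
We have $\bar q_i\le(3n+4)\mu$, and we set $P_i=1+(3n+4)\mu$. For large $n$, (A2) holds, and the rates in (A3) lie in $[\mu/2,n]$. So (A3) holds with $\kappa=1/\varepsilon$.

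By (3), every trajectory in the comfort band with speed at most $1$ respects the ratings. For large $n$, every trajectory within the enlarged limits has speed at most $2-3h$.

*Step 2: two states and a trajectory.* Suppose $S$ is sufficient on $\mathsf X_+$ and has dimension at most $M-2$. Consider the states with $\theta=0$ and $x_i=h+(1-h)(1+v_i)/2$. Apply (BU) to the pair $(S,x_\sigma)$. This gives two states with the same statistic, and an index $k$, such that
$$
x_\sigma(0)=x'_\sigma(0),\qquad x_k(0)=h,\qquad x_k'(0)=1 .
$$

From the first state, let each house $i\ne k$ rise at unit speed to $1$ and stay there. It arrives by time $1-h$. Let house $k$ fall at unit speed to $-1$, then rise at unit speed to $1$ and stay there. It arrives before time $4$.

By sufficiency, some trajectory $x'(t)$ within the enlarged limits has the same aggregate power. The differences $\Delta_i=x_i'-x_i$ satisfy $|\Delta_i|\le3$, and
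$$
\begin{aligned}
&\Delta_i(t)\le\varepsilon&&\text{if }t\ge4,\text{ or if }i\ne k\text{ and }t\ge1-h,\\
&\Delta_k(t)\ge1-h-(1-3h)t\ge h&&\text{if }t\le1+h .
\end{aligned}\tag{12}
$$

*Step 3: a consequence of equal power.* By (2), $\sum_iY_i\hat\Delta_i=0$. Equivalently,
$$
\hat\Delta_\sigma+\zeta\Big(1-\frac{Y_0-s}{Y_0}\Big)\sum_i\hat f_i\hat\Delta_i=0 .
$$
Here $Y_0-s$ is the transform of a measure of total variation at most $(2n+3)\mu$. By Lemma 7.4, the impulse response of $1/Y_0$ lies in $[0,1]$. Therefore, on $[0,16]$,
$$
\Delta_\sigma(t)+\zeta\sum_i(f_i*\Delta_i)(t)=O(\zeta Mn\mu).
$$
Evaluate this at the times $T_j=16-5j$, $j=0,1,2$, and add the results with the positive weights
$$
(\psi_0,\psi_1,\psi_2)=(y_k,\ y_k^2-M^{-2},\ 1).
$$
Put $g_i(t)=\sum_j\psi_jf_i(T_j-t)\,1\{t<T_j\}$. Since $\Delta_\sigma(T_j)\le M\varepsilon\le M\zeta z^n$, we obtain
$$
\sum_i\int_0^{16}g_i\Delta_i\,dt\ge-O(Mnz^n).\tag{13}
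$$

*Step 4: house $k$ is singled out.* The function $g_i$ is a sum of nine terms with bounded coefficients. They involve $\Phi(16-t+5(j'-j))$, where $j'=0,1,2$ indexes the terms of $f_i$.

For $t\in[0,4]$, the terms with $j'\ne j$ have arguments at distance at least $2$ from $15$. By (11),
$$
g_i(t)=\big[(y_i-y_k)^2-M^{-2}\big]\Phi(16-t)+O(z^n),\qquad 0\le t\le4 .
$$
The bracket is non-negative for $i\ne k$, and equals $-M^{-2}$ for $i=k$. The factor $\Phi(16-t)$ is at most $z^n$ unless $|t-1|\le h$.

For $t\ge4$, the only negative terms are those with $j'=0$, and their arguments lie in $[0,12]$. Thus $-O(z^n)\le g_i(t)\le O(1)$ there.

Combining these facts with (11) and (12) gives
$$
\sum_i\int_0^{16}g_i\Delta_i\,dt\le-\frac h{M^2n}+O(Mz^n).
$$
Together with (13), this yields $h=O(M^3n^2z^n)=O(n^2z^{n/4})$, which is false for large $n$. Hence $D_+\ge M-1$. Restricting a statistic to $\mathsf X_+$ shows that $D\ge D_+$. ∎

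**Proof of Theorem 3.2.** For the upper bound, take $S=(\mathbf 1^TCx,Z\theta)$ and apply Proposition 3.4(ii) with $\Delta=0$.

For the lower bound, apply Lemma 7.1 with $L=\log(1/\varepsilon)-a_1\log\Lambda$, where $a_1$ is a large absolute constant. If $L\le0$ or $d=0$, the main term of (5) is $O(\Lambda\log\Lambda)$ and there is nothing to prove. Otherwise $d$ has the form (5) and $d\le\Lambda^2$. We exhibit a network with $D(\varepsilon)\ge d$.

Take $d$ houses (8), each with one wall, and with
$$
C_i=U_i=\frac1d,\qquad \beta_i=p_i,\qquad \mu_i=\frac{\min\{1,\kappa p_i\}}{6d}.
$$
Then $\tau_s/\tau_f\le\frac76(1+\frac\kappa6)\le\kappa$. The states $x=0$, $\vartheta=v$, with $v\in[-1,1]^d$, belong to $\mathsf X$, as constant histories show. By (BU), a statistic of dimension less than $d$ identifies some $v$ and $-v$ with $|v_k|=1$.

Let $\lambda$ have transform $R_k(s)\,p_k/(s+p_k)$. Then $\hat\lambda(p_i)=0$ for $i\ne k$, and $\hat\lambda(p_k)=R_k(p_k)/2$. Lemma 7.2 gives $\int_0^\infty|\lambda|\le2d$ and $\int_0^\infty|\dot\lambda|\le4dp_k$.

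For a bounded trajectory from the state $\pm v$, integration by parts gives
$$
\int_0^\infty\lambda q_\sigma\,dt=\int_0^\infty\varpi^Tx\,dt\mp\tfrac12\mu_kv_kR_k(p_k),\tag{14}
$$
where
$$
\varpi_i(t)=\frac{\lambda(t)-\dot\lambda(t)}d+\mu_i\Big(\lambda(t)-p_i\int_0^\infty e^{-p_iu}\lambda(t+u)\,du\Big).
$$
Put $V=\int\|\varpi\|_1dt$, so that $V\le8d\max\{1,p_k\}$.

The supremum of $\int\varpi^Tx$ is $V$ over the nominal band and $(1+\varepsilon)V$ over the enlarged band. If the statistic is sufficient, then (14), applied to both $\lambda$ and $-\lambda$, implies
$$
\mu_k|R_k(p_k)|\le\varepsilon V .
$$
Since $\mu_k/\max\{1,p_k\}=m(p_k)/(6d)$, Lemma 7.1 gives $e^{-L-1}\le48d^2\varepsilon$. It follows that $\Lambda^{a_1}\le48e\Lambda^4$, which is false for large $a_1$. ∎

**Proof of Theorem 3.3.**

*Upper bound.* Take $Wx=(\sum_iC_ix_i,\sum_i\alpha_iC_ix_i)$. Adding a path with $W\Delta\equiv0$ does not change the aggregate power. The proof of Theorem 3.1(i) thus applies with $\omega=0$ and $\eta=1$. Here $1+\delta=(K-2)/6\ge K^{1/4}$, and the dimension $2n$ satisfies the stated bound.

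*Lower bound.* Let $Q=4K$, and let $n$ be the largest integer with $Q^{2n-2}\le\kappa/(8\varepsilon)$. Take $n$ batteries with
$$
\alpha_i=0,\qquad P_i=Q^{-i},\qquad C_i=Q^i\min\{1/(8\varepsilon),\,Q^{2(n-i)}\}.
$$
The rates $P_i/C_i$ are within a factor $\kappa$ of one another. Parametrize states by the headroom $C_i(1-x_i)=Q^i(1+v_i)/2$. By (BU), a statistic of dimension less than $n$ identifies a state in which some battery $k$ has headroom $Q^k$ with a state in which it has none.

The first state can absorb energy $Q^k$ by time $Q^{2k}$. Under the enlarged limits, the second can absorb at most
$$
\sum_{i<k}Q^i+\varepsilon\sum_{i\le k}C_i+KQ^{2k}\sum_{i>k}Q^{-i}\le Q^k\,\frac{1+Q/8+K}{Q-1}<Q^k .
$$
Hence $D^b(\varepsilon,K)\ge n$, which gives the claim.

*Margin $1+\varepsilon$.* Take any integer $1\le n<1/(2\sqrt\varepsilon)$, and $2n$ batteries with $C_i=P_i=1$ and $\alpha_i=0$. Give the $i$th pair the headrooms $h_i\pm(1+v_i)/(4n)$, where $h_i=(i-\frac12)/n$. By (BU), a statistic of dimension less than $n$ identifies some $v$ and $-v$ with $|v_k|=1$.

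A battery with headroom $y$ can absorb $\min\{y,h_k\}$ by time $h_k$. For a pair $i\ne k$, the total does not depend on $v$. For pair $k$, it differs by $1/(2n)$ between the two states.

Enlarging the limits adds at most $\varepsilon$ per battery. Sufficiency would thus require $1/(2n)\le2n\varepsilon$, contrary to the choice of $n$. ∎

**Proof of Proposition 4.1.** Put $\tilde\varpi=W^Th(-\frac d{dt})\varrho$, with $h$ from Proposition 3.4(i). Then
$$
\varpi(t)-\tilde\varpi(t)=\int_0^\infty e(u)\,\varpi_\sigma(t+u)\,du .
$$
The first claim follows from $\int\|e\|_1\le\varepsilon$ and $|\varpi_\sigma|\le\|\varpi\|_1$.

Let $\tilde x$ be the pointwise minimizer for $\tilde\varpi$, and let $x$ be any path in the comfort band. The value of (7) at $\tilde x$ exceeds its value at $x$ by at most
$$
\int(\varpi-\tilde\varpi)^T(\tilde x-x)\,dt\le2\int\|\varpi-\tilde\varpi\|_1dt ,
$$
which gives the second claim. ∎
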